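# AdamMCMC Sets Its Own Temperature: The Memory Threshold for Metropolis Adjusted Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Metropolis-Hastings step is the standard safeguard when an optimizer is turned into a posterior sampler. We show that for AdamMCMC this safeguard has a phase transition in the number $P$ of parameters. At the usual proposal scale, the transition occurs when the memory $1/(1-\beta)$ of the momenta is of order $P$. For any smooth loss, convex or not, a much longer memory gives the correct configurational temperature, and a much shorter one drives it to zero. For strongly convex losses, the samples approach the Gibbs posterior in normalized Wasserstein distance in the first regime and become singular to it in the second. In the cold regime, matching upper and lower bounds show that the temperature is set by the proposal variance times the memory, instead of by the temperature the user specifies.

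## 1 Introduction

Posterior sampling for neural networks borrows heavily from optimization. Many samplers shape their moves with exponential moving averages of past gradients (Li et al., 2016; Yu et al., 2023). AdamMCMC, due to Bieringer et al. (2023), centers its proposal at an Adam step (Kingma and Ba, 2015), stretches the noise along that step and applies a Metropolis-Hastings (M-H) correction.

The guarantees of Bieringer et al. concern a modified chain with randomized momenta and an extra factor in the acceptance ratio. For that chain they prove invariance and a total variation bound that is useful for small $\beta$. Their Algorithm 1 has neither modification, and they run it with $\beta=0.99$. Each of its steps preserves the posterior when the momenta are held fixed. The momenta, however, are correlated with the current weights. What the algorithm samples is therefore left open.

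It is known that persistent adaptation can cause bias (Roberts and Rosenthal, 2007; Andrieu and Thoms, 2008). The usual theory avoids this by letting the adaptation die out; see Laitinen and Vihola (2024). For stochastic approximation with a small constant step, Allmeier and Gast (2024) expand the bias in fixed dimension. Closest to our question, Rensmeyer and Niggemann (2024) compute the bias of several Adam-type Langevin samplers. Their computations are one-dimensional, take the step size to zero and involve no M-H step.

We analyze the Metropolis adjusted algorithm itself, at positive step size and with explicit dependence on the dimension.

- For every smooth loss, we locate the transition between the correct temperature and collapse (Theorem 1). No convexity, product structure or mixing condition is assumed.
- For strongly convex losses, we determine the spread in the cold regime up to constants. It is proportional to $\sigma/\sqrt{1-\beta}$, where $\sigma$ is the proposal width (Theorem 2).
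- For the same losses, we show that the transition separates convergence to the posterior from asymptotic singularity. We also prove convergence in total variation as $\beta\to1$ (Theorem 3).

The upper bounds on the temperature come from an energy balance. Its kinetic term resembles the one in the Lyapunov function for Adam of Barakat and Bianchi (2021). The opposite bounds come from an entropy balance. Its underlying idea, that feedback can remove entropy only as fast as it contracts phase space, is known in physics as entropy pumping (Kim and Qian, 2004; Munakata and Rosinberg, 2013).

Section 2 recalls the algorithm and Section 3 states the results, which are proved in Appendix A. Section 4 compares them with the published experiments, and Section 5 concludes.

## 2 Metropolis-Hastings with Adam

Let $L:\mathbb R^P\to\mathbb R$ be the loss and $\lambda>0$ the inverse temperature. Instead of restricting the weights to a bounded set, we regard the prior as part of the loss. The Gibbs posterior is then $\pi\propto e^{-\lambda L}$.

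As in the experiments of Bieringer et al., both momenta use the same parameter $\beta$. Put
$$\varepsilon=1-\beta,\qquad \varepsilon_k=\varepsilon/(1-\beta^{k+1}),\qquad g_k=\nabla L(\vartheta_k).$$
The bias-corrected momenta and the Adam direction are, componentwise,
$$m_k=(1-\varepsilon_k)m_{k-1}+\varepsilon_kg_k,\qquad v_k=(1-\varepsilon_k)v_{k-1}+\varepsilon_kg_k^2,\qquad w_k=\frac{m_k}{\sqrt{v_k}+\delta}.\tag{1}$$
Since $\varepsilon_0=1$, no initial momenta are needed. Jensen's inequality gives $m_k^2\le v_k$, so $w_k\in[-1,1]^P$.

For $w\in[-1,1]^P$ and a learning rate $\gamma>0$, let $u=\gamma w$ and $\Sigma=\sigma^2I_P+\sigma_\nabla^2uu^\top$. The kernel $K_w$ proposes $\vartheta+z$ with $z\sim\mathcal N(-u,\Sigma)$ and accepts with probability
$$\alpha=1\wedge e^{\Gamma-\Delta},\qquad \Delta=\lambda L(\vartheta+z)-\lambda L(\vartheta),\qquad \Gamma=2u^\top\Sigma^{-1}z.\tag{2}$$
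Here $e^\Gamma$ is the ratio of the backward and forward proposal densities. Thus every $K_w$ is $\pi$-reversible. AdamMCMC draws $\vartheta_{k+1}\sim K_{w_k}(\vartheta_k,\cdot)$.

Let $M$ bound the operator norm of $\nabla^2L$. Three dimensionless numbers describe the algorithm:
$$\ell^2=\lambda M\sigma^2P,\qquad r=\frac{\sigma_\nabla\gamma\sqrt P}{\sigma},\qquad T=\frac{\lambda M\sigma^2}{1-\beta}=\frac{\ell^2}{(1-\beta)P}.$$
The first is the squared step length. The second measures how prolate the proposal is: the largest possible ratio of its axes is $\sqrt{1+r^2}$. The third will govern the transition.

**Assumption 1.** The loss is $C^2$ with $\|\nabla^2L\|\le M$, and $e^{-\lambda L}$ is integrable. The initial value $\vartheta_0$ has a bounded density and a finite second moment. For a constant $A\ge1$,
$$\tfrac12\le\beta<1,\qquad 0<\delta\le M\sigma,\qquad \sigma_\nabla^{-1}\le\ell\le A,\qquad r\le A\sqrt P .$$

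The bound $\ell\le A$ is the classical random walk scaling (Roberts et al., 1997). The lower bound on $\ell$ says that the directional noise dominates the drift. The bound on $r$ keeps the long axis of the proposal within a constant multiple of $\sigma\sqrt P$.

**Units.** Multiply $\vartheta,\sigma,\gamma$ by $\sqrt{\lambda M}$ and $\delta$ by $\sqrt{\lambda/M}$, and let $U$ denote $\lambda L$ in the new variable. This gives the same algorithm for the loss $U$ with $\lambda=M=1$, and leaves $\ell,r,T$ unchanged. We use these units unless stated otherwise. In particular, $g_k=\nabla U(\vartheta_k)$, $\ell^2=\sigma^2P$ and $T=\sigma^2/\varepsilon$.

## 3 The Memory Threshold

Assumption 1 is in force throughout. We study the law of a uniformly chosen sample,
$$\nu_n=\frac1n\sum_{k<n}\operatorname{Law}(\vartheta_k).$$
Constants $c,C>0$, and those implicit in $\lesssim$, depend only on $A$ and, where it appears, on the convexity constant $\mu$.

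### 3.1 Configurational Temperature

Fix $B\ge1$. Let $\psi(\vartheta)=(\psi_i(\vartheta_i))_{i\le P}$, where the $\psi_i$ are $C^2$ with $|\psi_i|\le B$ and $|\psi_i'|,|\psi_i''|\le1$. Define
$$V=\frac1P\langle\psi,\nabla U\rangle,\qquad V_0=\frac1P\operatorname{div}\psi .$$
Integration by parts gives $\pi(V)=\pi(V_0)$. Under a density proportional to $e^{-U/t}$, the ratio of the two means is $t$.

For $\psi_i(s)=B\tanh(s/B)$, the statistic $V$ is a truncated version of the configurational temperature that Wenzel et al. (2020) use to check samplers for neural networks. Its posterior mean is bounded away from zero whenever, on average, a fixed fraction of the weights lies in $[-B,B]$.

**Theorem 1.**

*(i) If $T\le1$, then*
$$\limsup_{n\to\infty}|\nu_n(V)|\lesssim T+BP^{1/8}r^{-1/2}.$$

*(ii) For every $\eta>0$ there is $C_\eta$, depending only on $A,B,\eta$, such that $T\ge C_\eta$ and $P\ge C_\eta$ imply*
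$$\limsup_{n\to\infty}\nu_n(|V-V_0|)\le\eta .$$

Take $\ell\asymp1$ and $r\asymp\sqrt P$, and let $P\to\infty$. The temperature is asymptotically correct if $(1-\beta)P\to0$. It tends to zero if $(1-\beta)P\to\infty$, which includes every fixed $\beta$. The acceptance rate gives no warning, because it stays bounded away from zero (Lemma 1).

The mechanism is as follows. An M-H step can raise the loss only slightly on average, but it lowers the loss quickly if the gradient has a large component along the long axis of the proposal. That axis follows the momentum, so the momentum must stay small. The gradient must then average out within one memory span, during which the noise moves each weight by only $\sigma/\sqrt{1-\beta}$.

### 3.2 Spread and Distance to the Posterior

For strongly convex losses, the scale suggested by this argument is exact up to constants.

**Theorem 2.** *Suppose $\nabla^2U\succeq\mu I_P$ with $\mu>0$. Then $\mu/2\le\pi(\|\nabla U\|_1/P)\le1$, whereas*
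$$\limsup_{n\to\infty}\nu_n\big(\|\nabla U\|_1/P\big)\lesssim\sqrt T+1/r .$$
*If $P\ge C$ and $(1-\beta)P\ge1$, then also*
$$\liminf_{n\to\infty}\nu_n\big(\|\nabla U\|_1/P\big)\gtrsim\sqrt T .$$

The bounds match when $T\ge r^{-2}$. In the original units, the average absolute partial derivative of $L$ is then of order
$$\frac{M\sigma}{\sqrt{1-\beta}}\quad\text{under AdamMCMC},\qquad\qquad \sqrt{M/\lambda}\quad\text{under the posterior}.\tag{3}$$
The first expression does not contain $\lambda$.

If $\nabla^2U$ is diagonally dominant with margin $\mu$, then $\|\nabla U(\vartheta)\|_1\asymp\|\vartheta-\vartheta^*\|_1$, where $\vartheta^*$ is the minimizer. In the original units, the sampled weights then deviate from $\vartheta^*$ by an average amount of order $\sigma/\sqrt{1-\beta}$.

Let $\mathcal W$ be the Wasserstein distance for the cost $1\wedge(|\vartheta-\vartheta'|/\sqrt P)$. It measures the error per coordinate.

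**Theorem 3.** *Suppose $\nabla^2U\succeq\mu I_P$ with $\mu>0$.*

*(i) We have*
$$\liminf_{n\to\infty}\operatorname{TV}(\nu_n,\pi)\ge1-C(\sqrt T+1/r).$$
*If $\sqrt T+1/r\le c$, then also $\liminf_n\mathcal W(\nu_n,\pi)\ge c$.*

*(ii) We have*
$$\limsup_{n\to\infty}\mathcal W(\nu_n,\pi)\lesssim T^{-1/2}+P^{-1/2},\qquad \limsup_{n\to\infty}\operatorname{TV}(\nu_n,\pi)\lesssim\sqrt{P/T}.$$

For $\ell\asymp1$, a memory $1/(1-\beta)\gg P$ therefore suffices in Wasserstein distance, and $1/(1-\beta)\gg P^2$ suffices in total variation. If $1/(1-\beta)\ll P$, the total variation distance tends to its maximal value as soon as $r\to\infty$, however slowly. All bounds are uniform as the regularizer $\delta$ tends to zero.

## 4 Relation to the Numerical Experiments

Bieringer et al. use $P=366160$, $\beta=0.99$ and $\sigma_\nabla=P/100$, so that $T\approx\ell^2/3662$. They report that the predictive spread grows with $\sigma$ and depends little on $\lambda$. The equilibrium of an exact sampler cannot depend on $\sigma$, but both observations have the pattern of (3).

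This agreement is qualitative. Their runs use minibatches and a network that is not smooth, and neither is covered here.

The results also give a tuning rule: choose $1-\beta\ll\lambda M\sigma^2$. For $\ell\asymp1$, this asks for a memory of more than $P$ steps, which exceeds the length of their runs.

## 5 Conclusion

Momentum and a prolate proposal together form a feedback loop that the M-H step does not remove. The number $T=\lambda M\sigma^2/(1-\beta)$ decides the outcome. For large $T$, AdamMCMC has the requested temperature. For small $T$, it cools to a level set by its own hyperparameters.

We have not identified the limiting law for $T\asymp1$ or the exact threshold in total variation. Unequal momentum parameters and minibatch acceptance tests also remain open.

## A Proofs

Write
$$\bar{\mathbb E}X_k=\limsup_n\frac1n\sum_{k<n}\mathbb EX_k.$$
This functional is subadditive and satisfies the Cauchy-Schwarz inequality. In statements about $n\to\infty$, the symbols $O$ and $o$ may depend on all fixed parameters.

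Let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. Put $\kappa=\sigma_\nabla\gamma=\sigma r/\sqrt P\le A\sigma$ and
$$|a|_\Sigma^2=a^\top\Sigma a=\sigma^2|a|^2+\kappa^2\langle w,a\rangle^2 .$$
The function $H(x)=x^2/(1+x)$ is convex and increasing on $[0,\infty)$. It satisfies
$$H(4x)\le16H(x),\qquad y(1\wedge x)\le2H(x)+2H(y),\qquad \ell y\lesssim H(y)+\ell^2.\tag{4}$$
Finally, $U$ is bounded below, since Taylor's formula gives $\int e^{-U}\ge e^{-U(\vartheta)}\int e^{-|z|^2/2}dz$ for every $\vartheta$.

### A.1 Energy and Entropy Balance

**Lemma 1.** *Fix $\vartheta$ and $w\in[-1,1]^P$, and let $x=|\nabla U(\vartheta)|_\Sigma$. For the proposal in (2):*

*(a) On an event of probability at least $c$, we have $\alpha\ge c$ and $\Delta\le C_0-x$, where $C_0$ depends only on $A$.*

*(b) $\mathbb E[\alpha\Delta]\le-cH(x)+C\ell^2$.*

*(c) $|\mathbb E[\alpha\langle a,z\rangle]|\lesssim H(|a|_\Sigma)+H(x)+\ell^2$ for every $a\in\mathbb R^P$.*

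*Proof.* Write $g=\nabla U(\vartheta)$ and $z=Z-u$ with $Z\sim\mathcal N(0,\Sigma)$. We have
$$\rho^2:=u^\top\Sigma^{-1}u\le\sigma_\nabla^{-2}\le\ell^2,\qquad \operatorname{tr}\Sigma\lesssim\ell^2,\qquad |\langle a,u\rangle|\le\rho|a|_\Sigma .$$
Hence $\|z\|_{L^4}\lesssim\ell$. Moreover $\Gamma\sim\mathcal N(-2\rho^2,4\rho^2)$, so $\|\Gamma\|_{L^2}\lesssim\ell$ and $\mathbb Ee^\Gamma=1$. Taylor's formula gives
$$\Delta=N-\langle g,u\rangle+Q,\qquad N=\langle g,Z\rangle\sim\mathcal N(0,x^2),\qquad |Q|\le|z|^2/2 .$$

For (a), take the event $\{N\le-(A+1)x,\ |\Gamma|\le C_0,\ |Q|\le C_0\}$ with $C_0$ large.

For (b), note that $\mathbb E[\alpha\Delta_+]\le\mathbb E[e^\Gamma\Delta_+e^{-\Delta}]\le1$. With (a), this gives $\mathbb E[\alpha\Delta]\le-cx$ for $x$ above a constant $x_0$. For $x\le x_0$, use
$$\|\Delta-N\|_{L^2}\lesssim\ell x+\ell^2,\qquad |\alpha-(1\wedge e^{-N})|\le|\Gamma|+|\Delta-N|.$$
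These yield
$$\mathbb E[\alpha\Delta]\le\mathbb E[N(1\wedge e^{-N})]+C(\ell x+\ell^2).$$
The first term equals $-\frac12\mathbb E[|N|(1-e^{-|N|})]\le-cx^2$. Young's inequality gives (b).

For (c), write $\mathbb E[\alpha\langle a,z\rangle]=\mathbb E[(\alpha-1)\langle a,Z\rangle]-\langle a,u\rangle\mathbb E\alpha$. Since $1-\alpha\le1\wedge|\Gamma-\Delta|$, its modulus is at most $C|a|_\Sigma((1\wedge x)+\ell)$. Now apply (4). ∎

In particular, the increments of the chain have $L^2$ norm at most $C\ell$, so $\mathbb E|g_k|^2=O(k^2)$. Since $\varepsilon_k-\varepsilon$ decays geometrically, we may replace $\varepsilon_k$ by $\varepsilon$ in the time averages below.

We use the following consequence of telescoping. If nonnegative variables $X_k,Y_k$ have polynomially bounded means and $a\in(0,1]$, then
$$Y_k\le(1-a\varepsilon_k)Y_{k-1}+a\varepsilon_kX_k\ \text{ for all }k\ge1\quad\Longrightarrow\quad\bar{\mathbb E}Y_k\le\bar{\mathbb E}X_k.\tag{5}$$

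Let $\Sigma_k$ be the covariance belonging to $w_k$, and set
$$x_k=|g_k|_{\Sigma_k},\qquad y_k=\sigma|m_k|+\kappa\langle w_k,m_k\rangle .$$
Every summand of $\langle w_k,m_k\rangle$ is nonnegative.

**Lemma 2.** *We have $\bar{\mathbb E}H(x_k)+\bar{\mathbb E}H(y_k)\lesssim\ell^2$. Consequently,*
$$\bar{\mathbb E}x_k+\bar{\mathbb E}y_k\lesssim\ell,\qquad \bar{\mathbb E}\langle w_k,m_k\rangle\lesssim P/r.$$

*Proof.* Summing Lemma 1(b) gives
$$c\sum_{k<n}\mathbb EH(x_k)\le\mathbb EU(\vartheta_0)-\inf U+Cn\ell^2.\tag{6}$$
Put $Y_k=\langle w_k,m_k\rangle$. Since $\sqrt{v_k}+\delta\ge\sqrt{1-\varepsilon_k}\,(\sqrt{v_{k-1}}+\delta)$, recursion (1) and Cauchy-Schwarz give
$$Y_k\le\varepsilon_k\langle w_k,g_k\rangle+(1-\varepsilon_k)^{3/4}\sqrt{Y_{k-1}Y_k}.$$
By the inequality of arithmetic and geometric means,
$$\kappa Y_k\le(1-\tfrac34\varepsilon_k)\kappa Y_{k-1}+2\varepsilon_kx_k.$$
Also $\sigma|m_k|\le(1-\varepsilon_k)\sigma|m_{k-1}|+\varepsilon_kx_k$. Adding the two bounds,
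$$y_k\le(1-\tfrac34\varepsilon_k)y_{k-1}+\tfrac34\varepsilon_k\cdot4x_k .$$
Apply the convex function $H$, then (5) and (6). The consequences follow from (4) and $\ell/\kappa=P/r$. ∎

For the entropy balance the momenta need a density. Given the horizon $n$, add to $\zeta_0=(m_0,v_0)$ an independent uniform variable on $[0,n^{-8}]^{2P}$. Update $\zeta_k=(m_k,v_k)$ by (1) for $k\ge1$, and clip $w_k$ to $[-1,1]^P$. We call this the *perturbed chain*. It also satisfies (6). In $\bar{\mathbb E}$, its $n$-th average is taken with horizon $n$.

Given $(\vartheta_{k+1},\zeta_k)$, draw $\tilde\vartheta_k\sim K_{w_k}(\vartheta_{k+1},\cdot)$. Define
$$D_k=\operatorname{KL}\big(\operatorname{Law}(\vartheta_k,\vartheta_{k+1},\zeta_k)\,\big\|\,\operatorname{Law}(\tilde\vartheta_k,\vartheta_{k+1},\zeta_k)\big).$$

**Lemma 3.** *The laws of $(\vartheta_k)_{k\le n}$ under the original and perturbed chains differ by $O(n^{-3})$ in total variation. For the perturbed chain,*
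$$\frac1n\sum_{k<n}D_k\le4\varepsilon P+o(1)=\frac{4\ell^2}{T}+o(1).$$

*Proof.* Along a common path of weights, the two directions differ by at most $2n^{-4}/\delta$ in each coordinate. Accepted moves have density
$$p_w(\vartheta,\vartheta+z)=\varphi_\Sigma(z+u)\wedge\big(\varphi_\Sigma(z-u)e^{-\Delta}\big).\tag{7}$$
Its logarithm is Lipschitz in $w$ with constant $O(1+|z|^2)$, uniformly in $\vartheta$. Integrating, $w\mapsto K_w(\vartheta,\cdot)$ is Lipschitz in total variation, uniformly in $\vartheta$. Coupling the chains step by step proves the first claim.

Let $h_k$ and $h_k'$ be the densities of $(\vartheta_k,\zeta_k)$ and $(\vartheta_{k+1},\zeta_k)$ with respect to $\pi\otimes\mathrm{Leb}$. Put
$$\mathcal H_k=\mathbb E\log h_k(\vartheta_k,\zeta_k),\qquad \mathcal H_k'=\mathbb E\log h_k'(\vartheta_{k+1},\zeta_k).$$
By Assumption 1, $\mathcal H_0=O(\log n)$. Since $\mathbb E|\zeta_k|=O(n^2)$, comparison with the probability measure proportional to $\pi(d\vartheta)e^{-|\zeta|/n^2}d\zeta$ shows that $\mathcal H_k,\mathcal H_k'\ge-O(\log n)$.

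By reversibility, the two laws in $D_k$ have densities $h_k(\vartheta,\zeta)$ and $h_k'(\vartheta',\zeta)$ with respect to $\pi(d\vartheta)K_w(\vartheta,d\vartheta')d\zeta$. Hence $D_k=\mathcal H_k-\mathcal H_k'$.

For fixed $\vartheta_{k+1}$, the map $\zeta_k\mapsto\zeta_{k+1}$ is affine with determinant $(1-\varepsilon_{k+1})^{2P}$. Hence
$$\mathcal H_{k+1}=\mathcal H_k'-2P\log(1-\varepsilon_{k+1}).$$
Sum over $k$ and use $\log(1/\beta)\le2\varepsilon$. ∎

If $f$ has linear growth, then $\|f(\vartheta_k)\|_{L^2}=O(n)$ for $k\le n$ under both chains. Their values of $\nu_n(f)$ therefore differ by $o(1)$. We may thus use the perturbed chain whenever $D_k$ appears.

For a function $F(\vartheta,\vartheta',w)$, write $\mathbb EF$ and $\tilde{\mathbb E}F$ for its means under the first and second law in $D_k$. The variational formula for relative entropy gives
$$\mathbb EF\le D_k+\log\tilde{\mathbb E}e^F.\tag{8}$$
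The inequality $\int(\sqrt p-\sqrt q)^2\le\operatorname{KL}(p\|q)$ and Cauchy-Schwarz give
$$|\mathbb EF-\tilde{\mathbb E}F|^2\le2D_k\,(\mathbb EF^2+\tilde{\mathbb E}F^2).\tag{9}$$

### A.2 Proof of Theorem 1

Steps 1 and 2 prove (i). Steps 3 to 5 prove (ii), and there the constants may also depend on $B$.

*Step 1: The momentum is small.* Put
$$G_k^2=\sum_iv_{k,i}=\varepsilon_k\sum_{j\le k}\beta^{k-j}|g_j|^2.$$
By Cauchy-Schwarz,
$$\|m_k\|_1^2\le\langle w_k,m_k\rangle\,(\sqrt P\,G_k+\delta P).\tag{10}$$
Split $|g_j|=(|g_j|\wedge\sigma^{-1})+b_j$. Since $\sigma|g_j|\le x_j$ and $(x-1)_+\le H(x)$, Lemma 2 gives
$$\bar{\mathbb E}(|g_k|\wedge\sigma^{-1})^2\lesssim P,\qquad \bar{\mathbb E}b_k\lesssim\ell\sqrt P .$$
The gradient is 1-Lipschitz, so for $j\le k$,
$$\beta^{(k-j)/2}b_j\le b_k^*:=b_k+\sum_{i<k}\beta^{(k-i)/2}|\vartheta_{i+1}-\vartheta_i|.$$
Here $\bar{\mathbb E}b_k^*\lesssim\ell\sqrt P+\ell/\varepsilon$. It follows that
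$$\varepsilon_k\sum_{j\le k}\beta^{k-j}b_j^2\le b_k^*\cdot\varepsilon_k\sum_{j\le k}\beta^{(k-j)/2}b_j ,$$
and the last factor has time average at most $2\bar{\mathbb E}b_k$. By Minkowski's inequality and Cauchy-Schwarz,
$$\bar{\mathbb E}G_k\lesssim\sqrt P+\big(\ell^2\sqrt P/\varepsilon\big)^{1/2}=\sqrt P+P^{3/4}\sqrt T .$$
For $T\le1$, inequality (10), Lemma 2 and $\delta\le\sigma$ now give
$$\bar{\mathbb E}\|m_k\|_1\lesssim P^{9/8}r^{-1/2}.\tag{11}$$

*Step 2: The gradient follows the momentum.* Abbreviate $\psi^k=\psi(\vartheta_k)$. By (1),
$$\langle\psi^{k+1},m_{k+1}\rangle-\langle\psi^k,m_k\rangle=\langle\psi^{k+1}-\psi^k,m_k\rangle+\varepsilon_{k+1}\langle\psi^{k+1},g_{k+1}-m_k\rangle.\tag{12}$$
Let $a_i=\psi_i'(\vartheta_{k,i})m_{k,i}$, so that $|a|_{\Sigma_k}\le y_k$. Conditionally on the past, the first term on the right has mean $\mathbb E[\alpha\langle a,z\rangle]$, up to an error of at most
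$$\sum_i|m_{k,i}|\,\mathbb Ez_i^2\lesssim\sigma^2\|m_k\|_1\le\ell y_k .$$
Here we used $\gamma=\kappa/\sigma_\nabla\lesssim\sigma$. By Lemmas 1(c) and 2, the modulus of this conditional mean has time average at most $C\ell^2$.

The sequence $\mathbb E|g_k|$ has bounded increments and bounded Cesàro means, so it is $O(\sqrt k)$. The same then holds for $\mathbb E|m_k|$. The left side of (12) therefore telescopes to a term of mean $o(n)$.

Averaging (12) and dividing by $\varepsilon P$ gives
$$\limsup_n|\nu_n(V)|\lesssim\frac{\ell^2}{\varepsilon P}+\frac BP\,\bar{\mathbb E}\|m_k\|_1 .$$
With (11), this proves (i).

*Step 3: An antisymmetric test function.* Let $S=V_0-V$ and $\Psi=\tanh(S)\,\psi$. For fixed $w$, put $t(\vartheta)=A|\nabla U(\vartheta)|_\Sigma/\ell$. This function is $C$-Lipschitz and dominates both $|\nabla U|_\Sigma$ and $|\nabla U|/\sqrt P$. Direct differentiation gives
$$|S|+\sqrt P\,|\nabla S|+\|D\Psi\|\lesssim1+t,\qquad |\Psi|\lesssim\sqrt P,$$
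$$\big|\operatorname{div}\Psi-\langle\Psi,\nabla U\rangle-PS\tanh S\big|\lesssim1+t.\tag{13}$$

For $\vartheta'=\vartheta+z$, define $\omega=\exp(-|z|^2-t(\vartheta)^2-t(\vartheta')^2)$ and
$$F(\vartheta,\vartheta',w)=e^{\rho^2/2+|\Gamma-\Delta|/2}\,\omega\,\sigma^2\big\langle\Psi(\vartheta)+\Psi(\vartheta'),\Sigma^{-1}z\big\rangle .$$
This function is antisymmetric in $(\vartheta,\vartheta')$. We claim that, uniformly in $\vartheta$ and $w$,
$$\int F\,K_w(\vartheta,d\vartheta')\ge\ell^2\Big(ce^{-3t(\vartheta)^2}(S\tanh S)(\vartheta)-CP^{-1/2}\Big),\qquad \int F^2K_w(\vartheta,d\vartheta')\lesssim\ell^2.\tag{14}$$

To prove this, rewrite (7) as
$$p_w(\vartheta,\vartheta+z)=\varphi_\Sigma(z)\,e^{-\rho^2/2-\Delta/2-|\Gamma-\Delta|/2}.$$
For the rest of this step, let $z\sim\mathcal N(0,\Sigma)$, $t=t(\vartheta)$, $J=e^{-\Delta/2}\omega$ and $\Lambda=1+t+|z|$. Gaussian integration by parts shows that the first integral in (14) equals
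$$\sigma^2\,\mathbb E\Big[J\Big(\operatorname{div}\Psi(\vartheta')+\big\langle\Psi(\vartheta)+\Psi(\vartheta'),\,\nabla_z\log\omega-\tfrac12\nabla U(\vartheta')\big\rangle\Big)\Big].$$
We have
$$|\Psi(\vartheta')-\Psi(\vartheta)|+\sqrt P\,|S(\vartheta')-S(\vartheta)|\lesssim\Lambda^2,\qquad |\nabla_z\log\omega|+|\nabla U(\vartheta')|/\sqrt P\lesssim\Lambda .$$
The map $s\mapsto s\tanh s$ is Lipschitz. By (13), the factor multiplying $J$ thus differs from $P(S\tanh S)(\vartheta)$ by at most $C\sqrt P\Lambda^3$.

Next, $|\Delta|\le|N|+|z|^2/2$, where $N=\langle\nabla U(\vartheta),z\rangle$ is centered normal with variance at most $t^2$. This gives $\mathbb E[J\Lambda^3]\lesssim1$. Jensen's inequality gives $\mathbb EJ\gtrsim e^{-3t^2}$. The first claim in (14) follows.

For the second claim, let
$$\Xi=\sigma^2|\langle\Psi(\vartheta),\Sigma^{-1}z\rangle|+\sigma^2|\Sigma^{-1}z|.$$
Since $\Sigma\succeq\sigma^2I_P$, we have $\|\Xi\|_{L^8}\lesssim\ell$. By Hölder's inequality,
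$$\int F^2K_w(\vartheta,d\vartheta')\lesssim\mathbb E\big[e^{|\Gamma|/2+|\Delta|}\omega^2\Lambda^4\Xi^2\big]\lesssim(1+t)^4e^{-2t^2}\,\|e^{|N|}\|_{L^2}\|e^{|\Gamma|/2}\|_{L^4}\|\Xi\|_{L^8}^2\lesssim\ell^2 .$$

By antisymmetry, $\mathbb EF-\tilde{\mathbb E}F$ is the sum of the means of the first integral in (14) at $(\vartheta_k,w_k)$ and at $(\vartheta_{k+1},w_k)$. Write $t_k=Ax_k/\ell$. Then (9), (14) and Lemma 3 give
$$\bar{\mathbb E}\big[e^{-3t_k^2}(S\tanh S)(\vartheta_k)\big]\lesssim T^{-1/2}+P^{-1/2}.\tag{15}$$

*Step 4: Large gradients are negligible.* For $a\ge4C_0$, apply (8) to
$$F=\tfrac12\big(U(\vartheta)-U(\vartheta')-a/4\big)_+.$$
A move that raises $U$ by $\Delta$ is accepted with probability at most $e^{\Gamma-\Delta}$, and $\mathbb Ee^\Gamma=1$. Hence $\tilde{\mathbb E}e^F\le1+e^{-a/4}$. Lemma 1(a) gives $\mathbb EF\gtrsim\mathbb E[x_k\mathbf 1_{x_k>a}]$. Thus
$$\bar{\mathbb E}[x_k\mathbf 1_{x_k>a}]\lesssim\ell^2/T+e^{-a/4}.$$
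For every $a>0$, inequality (6) also bounds the left side by $C\ell^2(1+1/a)$.

Take $a=R\ell/A$ with $R$ large. Use the first bound if $\ell>R^{-1/2}$ and the second otherwise. In both cases,
$$\bar{\mathbb E}[t_k\mathbf 1_{t_k>R}]\lesssim R^{-1/2}+T^{-1}.\tag{16}$$

*Step 5: Conclusion.* For $\eta'\in(0,1)$ we have $|s|\le\eta'+s\tanh s/\tanh\eta'$. Together with $|S|\lesssim1+t$, (15) and (16), this gives
$$\bar{\mathbb E}|S(\vartheta_k)|\lesssim\eta'+R^{-1/2}+T^{-1}+\frac{e^{3R^2}}{\eta'}\big(T^{-1/2}+P^{-1/2}\big).$$
Choose $\eta'$ small and $R$ large, and then $T$ and $P$ large. ∎

### A.3 Proof of Theorem 2

*Step 1: The posterior.* Integration by parts gives $\pi((\partial_iU)^2)=\pi(\partial_i^2U)\le1$ and
$$\pi(|\partial_iU|)\ge\pi(\partial_iU\tanh\partial_iU)=\pi\big((1-\tanh^2\partial_iU)\,\partial_i^2U\big)\ge\mu\big(1-\pi(|\partial_iU|)\big).$$
Since $\mu\le1$, the first assertion follows.

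*Step 2: The upper bound.* Let $U^*$ be the convex conjugate of $U$, and put
$$\mathcal G(\vartheta,m)=U(\vartheta)+U^*(m)-\langle\vartheta,m\rangle .$$
This function is convex in $m$ and vanishes at $m=\nabla U(\vartheta)$. By smoothness, it is at least $\frac12|m-\nabla U(\vartheta)|^2$. Convexity and (1) give
$$\mathcal G(\vartheta_{k+1},m_k)\le(1-\varepsilon)\,\mathcal G(\vartheta_k,m_{k-1})+U(\vartheta_{k+1})-U(\vartheta_k)-\langle\vartheta_{k+1}-\vartheta_k,m_k\rangle .$$
Since $|m_k|_{\Sigma_k}\le y_k$, Lemmas 1 and 2 yield
$$\bar{\mathbb E}|g_k-m_{k-1}|^2\lesssim\ell^2/\varepsilon=PT.\tag{17}$$

The vector $s_k=v_k-m_k^2$ satisfies the running variance recursion
$$s_k=(1-\varepsilon_k)s_{k-1}+\varepsilon_k(1-\varepsilon_k)(g_k-m_{k-1})^2.$$
This feature of Adam with equal momentum parameters is emphasized by Orvieto and Gower (2025). By (5) and (17), $\bar{\mathbb E}\sum_is_{k,i}\lesssim PT$.

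If $|m_{k,i}|>\sqrt{s_{k,i}}+\delta$, then $|w_{k,i}|\ge1/2$. So in all cases
$$|m_{k,i}|\le2w_{k,i}m_{k,i}+\sqrt{s_{k,i}}+\delta .$$
Sum over $i$, and use Lemma 2 and $\delta\le\sigma\le\sqrt T$. This gives $\bar{\mathbb E}\|m_k\|_1\lesssim P/r+P\sqrt T$. By (17), the same bound holds for $\bar{\mathbb E}\|g_k\|_1$.

*Step 3: The lower bound.* Let $b=c_1\sqrt T$ for a small constant $c_1$, and put $q=\ell^2/b^2=\varepsilon P/c_1^2\ge c_1^{-2}$. Define
$$\Psi_i=b^{-1}\tanh(\partial_iU/b),\qquad f=\frac1P\sum_i|\tanh(\partial_iU/b)|\le\frac{\|\nabla U\|_1}{bP}.$$
Then
$$\sigma^2|\Psi|^2\le qf,\qquad \sigma^2\operatorname{div}\Psi\ge q\mu(1-f),\qquad \|D\Psi\|\le b^{-2}.$$

With $Z=\vartheta'-\vartheta+u$ and $\Delta=U(\vartheta')-U(\vartheta)$, set
$$F=-\log2+\mathbf 1_{\vartheta'\ne\vartheta}\Big(-\Delta+\sigma^2\langle\Psi(\vartheta'),\Sigma^{-1}Z\rangle-\tfrac12\sigma^2|\Psi(\vartheta')|^2\Big).$$
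Reversibility gives $p_w(\vartheta',\vartheta)\le\varphi_\Sigma(Z)e^\Delta$. Integrate over $\vartheta$ for fixed $\vartheta'$, using $\sigma^2\Sigma^{-1}\preceq I_P$. Accepted and rejected moves each contribute at most $1/2$ to $\tilde{\mathbb E}e^F$. Hence $\mathbb EF\le D_k$ by (8).

Under the proposal from $\vartheta$, we have $Z\sim\mathcal N(0,\Sigma)$. The Gaussian divergence identity gives
$$\mathbb E\big(\sigma^2\langle\Psi(\vartheta'),\Sigma^{-1}Z\rangle-\sigma^2\operatorname{div}\Psi(\vartheta')\big)^2=\sigma^4\,\mathbb E\big[\Psi^\top\Sigma^{-1}\Psi+\operatorname{tr}((D\Psi)^2)\big]\le q+q^2/P .$$
By Lemma 1, $\mathbb E\alpha\ge c$ and $\mathbb E[\alpha\Delta]\le C$. Therefore
$$D_k\ge-C-\sqrt q-q/\sqrt P+q\big(c\mu-\tfrac32\mathbb Ef(\vartheta_{k+1})\big).$$
Average over $k$, divide by $q$ and apply Lemma 3:
$$\tfrac32\liminf_n\nu_n(f)\ge c\mu-(C+4)c_1^2-c_1-P^{-1/2}.$$
For small $c_1$ and large $P$, the right side is at least $c\mu/2$. Since $\|\nabla U\|_1/P\ge bf$, the proof is complete. ∎

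### A.4 Proof of Theorem 3

We use three standard properties of a $\mu$-strongly log-concave law (Bakry et al., 2014). A $P^{-1/2}$-Lipschitz function $f$ satisfies
$$\operatorname{Var}_\pi f\le\frac1{\mu P},\qquad \pi\big(f-\pi(f)>t\big)\le e^{-\mu Pt^2/2}.$$
Moreover, the isoperimetric profile of $\pi$ is at least $\sqrt\mu$ times the standard Gaussian one.

*Step 1: Singularity.* The function $f=\|\nabla U\|_1/P$ is $P^{-1/2}$-Lipschitz. By Theorem 2 and the inequalities of Chebyshev and Markov,
$$\pi(f\le\mu/4)\lesssim1/P,\qquad \limsup_n\nu_n(f>\mu/4)\lesssim\sqrt T+1/r.$$
Since $1/P\lesssim1/r$, the total variation bound in (i) follows. Testing against $1\wedge f$ gives the Wasserstein bound.

*Step 2: Nearby kernels overlap.* Let $\vartheta'=\vartheta+a$ with $|a|\le\sigma$, and suppose without loss of generality that $U(\vartheta)\le U(\vartheta')$. For $Z=y-\vartheta+u$, formula (7) gives
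$$p_w(\vartheta',y)\ge p_w(\vartheta,y)\exp\big(-|\langle a,\Sigma^{-1}Z\rangle|-2A-\tfrac12\big).$$
Under the proposal from $\vartheta$, the variable $\langle a,\Sigma^{-1}Z\rangle$ is centered normal with variance at most one. By Lemma 1(a),
$$\operatorname{TV}\big(K_w(\vartheta,\cdot),K_w(\vartheta',\cdot)\big)\le1-c.$$
The same bound then holds for the reversible kernel $K_w^2$.

We apply Corollary 16 of Andrieu et al. (2024). It concerns a $\pi$-invariant kernel $K$ with overlap at least $c$ at distances up to $\sigma$, and a positive, symmetric, concave minorant $I$ of the isoperimetric profile. It states that, for $s\le1/2$,
$$\Phi(s):=\inf_{0<\pi(E)\le s}\frac{(\pi\otimes K)(E\times E^c)}{\pi(E)}\ge\frac c4\Big(1\wedge\frac{\sigma I(s/2)}{s}\Big).$$
For $K=K_w^2$, this gives $\Phi(s)^2\gtrsim1\wedge\sigma^2\log(1/s)$.

Let $\mathcal E_w(f)=\pi(f^2)-\pi((K_wf)^2)$ be the Dirichlet form of $K_w^2$. Cheeger's inequality (Lawler and Sokal, 1988) yields
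$$\mathcal E_w(f)\ge\tfrac12\Phi(s)^2\pi(f^2)\gtrsim\big(1\wedge\sigma^2\log(1/s)\big)\pi(f^2)\tag{18}$$
whenever $f\ge0$ and $\pi(f>0)\le s\le1/2$. Splitting a general $f$ at a median gives $\mathcal E_w(f)\gtrsim\sigma^2\operatorname{Var}_\pi f$.

*Step 3: Convergence.* Use the densities from Lemma 3, with $w=w(\zeta)$. Relative entropy dominates the squared Hellinger distance, and the mean minimizes squared error. Therefore
$$D_k\ge\int\Big(\sqrt{h_k(\vartheta,\zeta)}-\sqrt{h_k'(\vartheta',\zeta)}\Big)^2\pi(d\vartheta')K_w(\vartheta',d\vartheta)\,d\zeta\ge\int\mathcal E_w\big(\sqrt{h_k(\cdot,\zeta)}\big)\,d\zeta.\tag{19}$$

Every probability density $h$ with respect to $\pi$ satisfies $\operatorname{TV}(h\pi,\pi)^2\le\operatorname{Var}_\pi\sqrt h$. Apply this to the conditional law of $\vartheta_k$ given $\zeta_k$. By Step 2 and (19),
$$\operatorname{TV}(\operatorname{Law}(\vartheta_k),\pi)^2\lesssim D_k/\sigma^2.$$
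Lemma 3 now gives the total variation bound in (ii).

Next, let $\pi(E)\le s^2$ with $s\le1/2$. The function $f_h=(\sqrt h-s^{-1/2})_+$ satisfies
$$\pi(f_h>0)\le s,\qquad \mathcal E_w(f_h)\le\mathcal E_w(\sqrt h),\qquad \int_Eh\,d\pi\le2\pi(f_h^2)+2s.$$
Apply this conditionally on $\zeta_k$, and use (18), (19) and Lemma 3. For the perturbed chain we obtain
$$\nu_n(E)\lesssim s+\frac{\ell^2/T+o(1)}{1\wedge\sigma^2\log(1/s)},$$
where the $o(1)$ term depends on neither $E$ nor $s$. For $s\in(1/2,1)$ the bound is trivial.

Finally, let $f$ be 1-Lipschitz for the cost defining $\mathcal W$. It is then $P^{-1/2}$-Lipschitz and has oscillation at most one. For $t\in(0,1]$, take $E=\{f-\pi(f)>t\}$ and $s=e^{-\mu Pt^2/4}$. This gives
$$\nu_n(f)-\pi(f)\lesssim\int_0^1 1\wedge\Big(e^{-\mu Pt^2/4}+\frac{T^{-1}+o(1)}{t^2}\Big)dt\lesssim P^{-1/2}+T^{-1/2}+o(1),$$
uniformly in $f$. Kantorovich duality and the first claim of Lemma 3 complete the proof. ∎
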